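# Hiding Who Owns the Data: Smooth Contribution Bounding Gives Node Privacy for Every Task on I.I.D. Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that bound user contributions in differential privacy usually treat the ownership of data points as public. When points are shared among users, hiding the ownership amounts to node privacy on a hypergraph. We show that this is statistically almost free, provided the data values are i.i.d. and independent of the ownership.

For every task with loss in $[0,1]$ and every $\varepsilon\le1$, we construct a single $\varepsilon$-node-private algorithm. On every hypergraph with at most $M$ users and $M$ points, its risk is within a factor $1.01$ and an additive $2\gamma$ of the best risk achievable with public ownership, a constant factor less data, and privacy parameter $\varepsilon/O(\log M\log(M/\gamma))$. Here data is measured by the number of points that survive each contribution cap. We need no further bound on the points per user or the owners per point, and a nearly logarithmic loss is necessary. We also give a reduction for approximate privacy, which starts from a smaller $\delta$. Our algorithms are not computationally efficient.

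## 1 Introduction

Differential privacy [DMNS06] limits what an output reveals about any one user. A user who holds many data points can have a large effect on the output, so private algorithms bound each user's contribution. [AKMV19] does this by discarding samples. Epasto, Mahdian, Mao, Mirrokni and Ren [EMM+20] propose weighting the samples instead, and show that weights help for means, quantiles, risk minimization and regression.

The weights of [EMM+20] rest on two assumptions: (i) each point has one owner, and (ii) the ownership is public. Both fail for messages or transactions, where a point concerns several people and the list of participants is itself sensitive. [GMM+25] drops the first assumption and keeps the second, calling the result *fixed-graph* privacy. Dropping both gives *node* privacy. The difficulty is that removing one user frees capacity for others, so the selected points can change throughout the data set. [GMM+25] leaves open whether node-private algorithms can match fixed-graph algorithms in accuracy and efficiency.

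We study the accuracy question for all tasks at once: how much must be lost by not making the ownership public?

Our answer uses smooth weights. We choose them by a strictly concave program, so that removing a user moves them little in a *squared* distance. We then prove that, on i.i.d. data, this weak form of stability is enough for every private algorithm.

### 1.1 Our results

Let $n_h(\mathcal S)$ be the largest total weight that can be kept from an ownership pattern $\mathcal S$ when each user may contribute at most $h$. For disjoint users with $s_l$ points each, it is the quantity $\sum_l\min(h,s_l)$ of [EMM+20]. All accuracy statements below assume i.i.d. values independent of the ownership, $\varepsilon\le1$, and at most $M$ users and $M$ points. Privacy holds on all inputs.

In Section 3, as a warm-up, we construct the weights and prove that they are stable.

In Section 4, we prove our main technical result. If any private algorithm is run on data drawn according to weights, then its output probabilities are stable under changes of the weights in squared distance.

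In Section 5, we prove the main theorem. For every task with loss in $[0,1]$ there is one $\varepsilon$-node-private algorithm $\mathcal B$ such that
$$\mathrm{Risk}(\mathcal B,\mathcal S)\le 1.01\,R(\mathcal S';\varepsilon/L)+2\gamma\qquad\text{whenever } n_h(\mathcal S)\ge25\,n_h(\mathcal S')\text{ for all }h\ge1 .$$
Here $R$ is the minimax risk with *public* ownership and $L=O(\log M\log(M/\gamma))$. The algorithm is not tuned to $\mathcal S$ or $\mathcal S'$. The theorem also places the node-private risk of every pattern between the risks of two instances with public, disjoint users. We show that $L=\Omega(\log M/\log\log M)$ is necessary.

In Section 6, we give a reduction for $(\varepsilon,\delta)$-privacy. It starts from an $(\varepsilon/L,\delta_0)$-private algorithm with $\log(1/\delta_0)=\tilde\Theta(1/\varepsilon)$. For Lipschitz convex learning in dimension $d$, it gives node-private excess risk $\tilde O(1/\sqrt N+\sqrt{dh}/(\varepsilon^2N))$ whenever $n_h(\mathcal S)\ge N\ge\tilde\Omega(h/\varepsilon^2)$, for given $N$ and a given power of two $h$.

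### 1.2 Related work

Learning with disjoint users is studied in [LSA+21, GKK+23, AL23], and with unequal user sizes in [AKMV19, EMM+20, CFMT22]. For shared points, [GMM+25, CELZ25] select a subset of bounded degree from the ownership hypergraph.

Node privacy for graph statistics goes back to [BBDS13, CZ13, KNRS13]. Recently, [ASS+26, BS26] gave node-private gradient methods for data on the edges of a graph. The benchmark in [ASS+26], for $n$ i.i.d. edges and maximum degree $h$, is the rate $\tilde O(1/\sqrt n+h\sqrt d/(\varepsilon n))$ obtained after *non-private* contribution bounding. For constant $\varepsilon$, our bound improves its second term by a factor $\sqrt h$ up to logarithms, and it applies to arbitrary hypergraphs. Our algorithm, however, is inefficient.

We use several existing ideas. The plan of proving stability on typical samples and then enforcing it on all inputs is from [GKK+23], which reduces privacy for equal, disjoint users to item-level privacy. Regularized convex programs are used for node stability in [RS16]. Our filter is a Lipschitz extension over deletions in the style of [CZ13, CD20, LRSS25], applied to output probabilities as in [BCSZ18]. The main new ingredient is Theorem 1, which removes the need for the selected data to be stable in Hamming distance.

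## 2 Preliminaries

### 2.1 Differential privacy and ownership

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all neighbors $D,D'$. We write $\varepsilon$-DP when $\delta=0$. Output spaces are countable.

An *ownership pattern* $\mathcal S$ consists of $n$ points and $m$ users, where user $l$ owns a set $S_l$ of points. These sets cover all points and may overlap arbitrarily. The *size* of $\mathcal S$ is $\max(m,n)$. A data set $D=(\mathcal S,x)$ also gives each point a value $x_i\in\mathcal X$. For a set $T$ of users, $D-T$ and $\mathcal S-T$ are obtained by removing these users and every point that one of them owns.

**Definition 1** (see [GMM+25]). For *node-DP*, $D$ and $D-\{l\}$ are neighbors, in either order. For *fixed-graph DP*, two data sets are neighbors if they have the same pattern and their values agree outside one $S_l$.

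An $\varepsilon$-node-DP algorithm is fixed-graph $2\varepsilon$-DP.

A *task* is a family of distributions $\mu$ on $\mathcal X$ together with a function $\mathrm{loss}(\mu,z)\in[0,1]$. Let $\mathrm{Risk}(\mathcal B,\mathcal S)$ be the supremum over $\mu$ of the expected loss of $\mathcal B(\mathcal S,x)$ with $x\sim\mu^n$. Let $R(\mathcal S;\varepsilon)$ be the infimum of this risk over fixed-graph $\varepsilon$-DP algorithms.

### 2.2 Contribution caps and profiles

Define
$$n_h(\mathcal S)=\max\Big\{\sum_iw_i:\ w\in[0,1]^n,\ \sum_{i\in S_l}w_i\le h\text{ for all }l\Big\}.$$
The *greedy attribution* repeatedly picks a user with the most unassigned points and assigns those points to that user. Let $s=(s_1\ge s_2\ge\cdots)$ be its block sizes. For a list $t$ of sizes, $R(t;\varepsilon)$ refers to disjoint users of these sizes.

**Claim 1.** *For all $h\ge1$ and all users $l$:*

1. $0\le n_h(\mathcal S)-n_h(\mathcal S-\{l\})\le h$.
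2. $\sum_{j:s_j\le h}s_j\le n_h(\mathcal S)$.
3. $R(s;\varepsilon)\le R(\mathcal S;\varepsilon)$.

*Proof.* Weights for $\mathcal S-\{l\}$ extend by zeros, and restricting weights for $\mathcal S$ loses at most $h$. When greedy first picks a block of size at most $h$, every user has at most $h$ unassigned points, so their indicator is feasible. Finally, each block lies inside some $S_l$. $\square$

Throughout, fix an integer $M\ge3$, $\varepsilon\in(0,1]$ and $\gamma\in(0,1)$, and set
$$\Lambda=\lceil\log_2M\rceil+1,\quad \lambda=\ln\frac{16M}\gamma,\quad L=48000\,\lambda\ln M,\quad \varepsilon_0=\frac\varepsilon L,\quad\eta=\frac\varepsilon{12}.$$
Then $\Lambda\le\min(M,\,1.5\lambda,\,4\ln M)$ and $2^\Lambda\le4M$. We do not optimize constants.

A *profile* is a list $t=(t_1,\dots,t_k)$ of integers in $[M]$. An algorithm for $t$ has $k$ input *slots*, and slot $j$ holds $t_j$ values. Its privacy is with respect to changing one slot. We write $\mu^t$ for the i.i.d. law on its inputs.

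*Class* $a$ consists of the slots with $h_a/2<t_j\le h_a$, where $h_a=2^a$. It has $k_a$ slots of total size $u_a>k_ah_a/2$. We index only the nonempty classes, of which there are at most $\Lambda$.

**Definition 2.** $\mathcal S$ *supports* $t$ if every class $a$ has $u_a\ge\lambda$ and $25\sum_{b\le a}u_b\le n_{h_a}(\mathcal S)$.

## 3 Warm-up: stable weights

Consider the weighted mean $\sum_ic_ix_i$ of [EMM+20], and suppose that removing a user changes the weights from $c$ to $c'$, both summing to one. In the worst case, the change in the mean is governed by $\|c-c'\|_1$. On i.i.d. data of variance $\sigma^2$, its standard deviation is only $\sigma\|c-c'\|_2$. This suggests controlling a squared distance, which is what strong concavity provides.

Fix a profile. A *weight array* is $q=(q_{ia})\ge0$ with $\sum_aq_{ia}\le1$ for each point $i$. Write $|q_a|=\sum_iq_{ia}$ and, with $0/0=0$,
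$$\chi(q,q')=\sum_a\frac1{h_a}\sum_i\frac{(q_{ia}-q'_{ia})^2}{\max(q_{ia},q'_{ia})}.$$
Let $\psi(w)=w+\beta w\ln(1/w)$, where $\beta=1/(10\ln M)$. Define $q(\mathcal S)$ as the unique weight array that maximizes
$$F(q)=\sum_a\frac1{h_a}\sum_i\psi(q_{ia})\quad\text{subject to}\quad\sum_{i\in S_l}q_{ia}\le h_a\ \text{ and }\ |q_a|\le25u_a\ \text{ for all }l,a .$$
Since $w\ln(M^{-2}/w)\le M^{-2}$, for $w\in[0,1]$ we have
$$w\le\psi(w)\le1.2w+0.1M^{-2}.\tag{1}$$
If $n\le M$, the last term sums to at most $0.1$ over a whole array.

**Lemma 1.** *Let $n\le M$ and $T\neq\emptyset$. Extend $q(\mathcal S-T)$ by zeros. Then $\chi(q(\mathcal S),q(\mathcal S-T))\le52\Lambda|T|\ln M$.*

*Proof.* Call the two arrays $q$ and $q'$. Restricting $q$ to the remaining points gives a feasible array for $\mathcal S-T$ and removes weight at most $h_a|T|$ from class $a$. By (1), $F(q)-F(q')\le1.3\Lambda|T|$.

The array $q'$ is feasible for $\mathcal S$, and $\psi''(w)=-\beta/w$. Hence
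$$F(q)\ge F\Big(\frac{q+q'}2\Big)\ge\frac{F(q)+F(q')}2+\frac\beta8\chi(q,q').$$
So $\chi(q,q')\le4(F(q)-F(q'))/\beta$. $\square$

Next we check that every class receives enough weight.

**Lemma 2.** *If $n\le M$ and $\mathcal S$ supports $t$, then $q=q(\mathcal S)$ has $|q_a|\ge8u_a$ for all $a$.*

*Proof.* Fix $a$, let $w$ attain $n_{h_a}(\mathcal S)$, and put $r_i=1-\sum_{b<a}q_{ib}$. Then
$$\sum_i\min(w_i,r_i)\ge n_{h_a}(\mathcal S)-25\sum_{b<a}u_b\ge25u_a .$$
Scale the vector $\min(w,r)$ down to a vector $y$ of total $25u_a$.

Form $q^*$ by keeping the classes below $a$, using $y$ for class $a$, and multiplying $q_{ib}$ by $1-y_i/r_i$ for $b>a$. This array is feasible, and the higher classes lose total weight at most $25u_a$. They have $h_b\ge2h_a$, and $\psi$ is subadditive. By (1),
$$0\ge h_a\big(F(q^*)-F(q)\big)\ge25u_a-(1.2|q_a|+0.1)-\tfrac12(30u_a+0.1).$$
Thus $1.2|q_a|\ge10u_a-0.15$, which gives the lemma. $\square$

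## 4 Extension to arbitrary algorithms

### 4.1 Running an algorithm on weighted data

Fix a value $x_0\in\mathcal X$ and an order of the slots in each class. A slot filled with copies of $x_0$ by default is called *blank*.

---
**Algorithm 1** Weighted run of $\mathcal A$

**Input:** values $x$ and a weight array $q$

1. Independently for each point $i$, put $i$ in pool $W_a$ with probability $q_{ia}$, and in no pool with the remaining probability.
2. In each class $a$, take the longest prefix of slots of total size at most $|W_a|/2$. Fill it with points of $W_a$, uniformly without replacement. Leave the other slots blank.
3. **return** the output of $\mathcal A$ on the resulting values.
---

For a function $f$ of the slot contents, let $f_W(x)$ be its expectation after Step 2 given the pools $W=(W_a)$. Let $f_q(x)=\mathbb E_Wf_W(x)$ and $\bar f=\mathbb E_{\mu^t}f$.

Call a bounded $f\ge0$ *$\alpha$-stable* if changing one slot changes it by a factor of at most $e^\alpha$. Each output probability of an $\alpha$-DP algorithm is $\alpha$-stable. In this section $f$ is $\alpha$-stable with $0<\alpha\le1/(40\ln M)$. Such a function is either identically zero or positive, and we may assume that it is positive.

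**Theorem 1.** *Let $q,q'$ be weight arrays on at most $M$ points, with $|q_a|\ge8u_a$ for all $a$. Let $y\ge0$ and*
$$\tau\ge24\alpha\big(\chi(q,q')+(y+\Lambda)\ln M\big).$$
*For $x\sim\mu^n$, both $\mathbb E(f_{q'}-e^\tau f_q)_+$ and $\mathbb E(f_q-e^\tau f_{q'})_+$ are at most $e^{-y}\bar f$.*

### 4.2 The influence of a point

For $i\in W_a$, let $W-i$ denote the pools with $i$ removed, and put $\Delta_i=f_{W-i}/f_W-1$.

**Claim 2.** *We have $e^{-2\alpha}\le1+\Delta_i\le e^{2\alpha}$. If $|W_a|>2u_a$, this holds with $\alpha$ in place of $2\alpha$.*

*Proof.* Removing $i$ shortens the prefix by at most one slot, and by none if $|W_a|>2u_a$. Make that slot blank. If $i$ is still used, replace it by a uniformly random unused point of $W_a$. The result is a uniform filling for $W-i$, and each of the two steps changes at most one slot. $\square$

**Claim 3.** *If $|q_a|\ge4u_a$ for all $a$, the number $J$ of blank slots satisfies $\mathbb Ee^{J/2}\le2^\Lambda$.*

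*Proof.* We have $e^{J/2}\le\prod_a(1+e^{u_a/2}2^{2u_a-|W_a|})$. For a set $A$ of classes,
$$\mathbb E\prod_{a\in A}2^{-|W_a|}=\prod_i\Big(1-\frac12\sum_{a\in A}q_{ia}\Big)\le\prod_{a\in A}e^{-2u_a}.$$
Since $4e^{1/2}e^{-2}<1$, every term of the expanded product has expectation at most one. $\square$

The next lemma shows that random filling spreads the influence of a slot over the pool. It holds for every $x$.

**Lemma 3.** *If $|W_a|>2u_a$, then $\sum_{i\in W_a}\Delta_i=0$ and $\sum_{i\in W_a}\Delta_i^2\le\alpha^2k_a$.*

*Proof.* Let $N=|W_a|$. Let $O\subseteq W_a$ be the set of unused points, of size $N_0=N-u_a>u_a$. Let $B_j$ be the set of points in slot $j$. Let $\nu$ be the law on fillings with probabilities proportional to $f$.

A uniform filling conditioned on $i\in O$ is a uniform filling for $W-i$. Therefore $1+\Delta_i=(N/N_0)\,\nu(i\in O)$, and summing over $i$ gives the first statement.

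For each slot $j$ of class $a$, define a vector on $W_a$ by
$$v^j_i=\nu(i\in B_j)-\frac{t_j}{N_0}\nu(i\in O).$$
Then $\sum_jv^j_i=1-(N/N_0)\nu(i\in O)=-\Delta_i$.

Condition on all slots except $j$, in all classes. This fixes the set $Y=B_j\cup O$, of size $N_1=N_0+t_j$. Now $B_j$ has a density $\omega$ with respect to a uniform $t_j$-subset $B$ of $Y$. The values of $\omega$ are within a factor $e^\alpha$ of each other, so its standard deviation is at most $\sigma=(e^\alpha-1)/2$.

The conditional version of $v^j$ vanishes outside $Y$ and equals $(N_1/N_0)\,\mathrm{Cov}(\omega(B),\mathbf 1_B)$ on $Y$. The covariance matrix of $\mathbf 1_B$ has largest eigenvalue $t_jN_0/(N_1(N_1-1))$. By Cauchy–Schwarz, the conditional vector has Euclidean norm at most $\sigma\sqrt{2t_j/N_0}$. By convexity, so does $v^j$. Hence
$$\|\Delta\|_2\le\sigma\sum_j\sqrt{2t_j/N_0}\le\sigma\sqrt{2k_au_a/N_0}\le\alpha\sqrt{k_a}.\qquad\square$$

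### 4.3 Proof of Theorem 1

Write $\chi=\chi(q,q')$ and $r=\min(q,q')$. In Steps 1–4 we assume that $|r_a|\ge4u_a$ for all $a$, and we use no other lower bound on the weights. Step 5 removes this assumption.

**Step 1: a path of weights.** Let $v=q-r\ge0$ and $q(s)=r+sv$ for $s\in[0,1]$. The function $f_q$ is affine in each row of $q$. Its derivative in $q_{ia}$ is
$$\mathbb E[f_W\mid i\in W_a]-\mathbb E[f_W\mid i\text{ in no pool}].$$
By Claim 2, this has absolute value at most $e^{2\alpha}(e^{2\alpha}-1)f_q\le3\alpha f_q$. Thus
$$\Big|\frac d{ds}f_{q(s)}\Big|\le3\alpha Mf_{q(s)}.\tag{2}$$

For a finer bound, let $s>0$ and $c_{ia}=sv_{ia}/q_{ia}(s)\in[0,1]$. With $W$ drawn from $q(s)$,
$$s\frac d{ds}f_{q(s)}=-\mathbb E_W\Big[f_W\sum_a\sum_{i\in W_a}c_{ia}\Delta_i\Big].\tag{3}$$
Split the double sum as $G+G'$, where $G$ contains the classes with $|W_a|>2u_a$. Since $q(s)\ge sq$, we also have
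$$\sum_{i,a}q_{ia}(s)\,c_{ia}^2/h_a\le s\chi.\tag{4}$$

**Step 2: small pools.** Fix $x$ and reweight the law of $W$ by $f_W/f_{q(s)}$. By Claim 2, given the placement of all other points, $i$ lies in $W_a$ with probability at least $e^{-4\alpha}q_{ia}(s)\ge0.9\,q_{ia}(s)$.

Under this law, therefore, $\mathbb E2^{-|W_a|}\le e^{-1.8u_a}$ and $\Pr[|W_a|\le2u_a]\le e^{-0.4u_a}$. It follows that
$$\mathbb E_W\big[f_W|G'|\big]\le f_{q(s)}\sum_a2u_a(e^{2\alpha}-1)e^{-0.4u_a}\le4\alpha\Lambda f_{q(s)}.\tag{5}$$

**Step 3: large pools.** Fix $W$, and permute the values uniformly and independently within each pool. This preserves the law of $x$ and the value of $f_W$, and it permutes the $\Delta_i$ within each pool.

The entries of a uniformly permuted vector are negatively associated [JP83]. So for nonnegative functions of single entries that are all increasing, or all decreasing, the expected product is at most the product of the expectations. This applies to $e^{\pm G/\alpha}$ because all $c_{ia}\ge0$.

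In a pool with $|W_a|>2u_a$, Lemma 3 shows that a uniformly chosen $\Delta_i/\alpha$ has mean zero and second moment at most $k_a/|W_a|\le1/h_a$. By Claim 2, its absolute value is at most $1.1$. Using $e^z\le1+z+z^2$ for $|z|\le1.1$, we get
$$\mathbb E_x\big[f_We^{\pm G/\alpha}\big]\le\mathbb E_x[f_W]\cdot\exp\Big(\sum_a\sum_{i\in W_a}\frac{c_{ia}^2}{h_a}\Big).$$

Filled slots contain distinct points, so $\mathbb E_xf_W\le e^{\alpha J}\bar f$. Now average over $W$ and apply Cauchy–Schwarz. Claim 3 bounds the first factor. For the second, use the independence of the placements, the inequality $e^{2z}-1\le8z$ on $[0,1]$, and (4). With $Z=2^\Lambda\bar f$, we obtain
$$\mathbb E_{W,x}\big[f_We^{\pm G/\alpha}\big]\le Ze^{4s\chi}\qquad\text{and}\qquad\mathbb E_xf_{q(s)}\le Z.\tag{6}$$

**Step 4: integration.** Fix an event $E$, depending only on $x$, of positive probability. Put
$$H(s)=\ln\frac Z{\mathbb E_x[f_{q(s)}\mathbf 1_E]}\ge0 .$$
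Reweight the law of $(W,x)$ in proportion to $f_W\mathbf 1_E$. Jensen's inequality and (6) show that, under this law, $|\mathbb EG|\le\alpha(H(s)+4s\chi)$. Together with (3) and (5), this gives
$$s|H'(s)|\le\alpha\big(H(s)+4s\chi+4\Lambda\big).$$

Integrate this bound on $[1/M,1]$, and use (2) on $[0,1/M]$. Do the same on the segment from $r$ to $q'$. Let $H_{\max}$ and $H_{\min}$ be the extremes of $H$ on the joined path from $q$ to $q'$. Then
$$H_{\max}-H_{\min}\le2\alpha\big((H_{\max}+4\Lambda)\ln M+4\chi+3\big).$$
Since $2\alpha\ln M\le1/20$, it follows that
$$H_{\max}-H_{\min}\le3\alpha\big((H_{\min}+4\Lambda)\ln M+4\chi+3\big).$$

Take $E=\{f_{q'}>e^\tau f_q\}$. If it has probability zero, there is nothing to prove. Otherwise $H_{\max}-H_{\min}\ge\tau$. So if
$$\tau\ge3\alpha\big((y+5\Lambda)\ln M+4\chi+3\big),\tag{7}$$
then $H_{\min}\ge y+\Lambda$, and hence $\mathbb E[f_{q'}\mathbf 1_E]\le e^{-y}\bar f$. The same argument applies with $q$ and $q'$ exchanged.

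**Step 5: depleted classes.** Call class $a$ *depleted* if $|r_a|<4u_a$. Then $\sum_iv_{ia}\ge|q_a|/2$, and Cauchy–Schwarz gives
$$\sum_iv_{ia}^2/q_{ia}\ge|q_a|/4\ge2u_a\ge k_ah_a .$$
So the depleted classes have at most $\chi$ slots in total.

Let $f^\circ$ be $f$ with these slots made blank. It is within a factor $e^{\alpha\chi}$ of $f$, and it is an $\alpha$-stable function of the other classes. Therefore
$$(f_{q'}-e^\tau f_q)_+\le e^{\alpha\chi}\big(f^\circ_{q'}-e^{\tau-2\alpha\chi}f^\circ_q\big)_+,\qquad\overline{f^\circ}\le e^{\alpha\chi}\bar f,$$
and likewise with $q$ and $q'$ exchanged. Apply Steps 1–4 to $f^\circ$, with $\tau-2\alpha\chi$ and $y+2\alpha\chi$ in place of $\tau$ and $y$. Condition (7) holds once $\tau\ge\alpha(15\chi+3y\ln M+15\Lambda\ln M+9)$, which the hypothesis implies. $\square$

## 5 Hiding the ownership

### 5.1 Simulating a given algorithm

Let $\mathcal A$ be an algorithm for a profile $t$. For any data set $D=(\mathcal S,x)$, let $p_D$ be the output distribution of Algorithm 1 with weights $q(\mathcal S)$. Lemma 1 and Theorem 1 show that $p_D$ is typically stable under removing users. The following filter enforces this on every input. Maxima and minima are pointwise.

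---
**Algorithm 2** Filtered weighted run of $\mathcal A$

**Input:** a data set $D$

1. Define $p^-_{D'}=\min_Te^{\eta|T|}p_{D'-T}$ for data sets $D'$.
2. Set $g_D=\max_Te^{-\eta|T|}p^-_{D-T}$.
3. **return** $z$ with probability proportional to $g_D(z)$.
---

**Theorem 2.** *If $\mathcal A$ is $\varepsilon_0$-DP for $t$, then Algorithm 2 is $(\varepsilon/6)$-node-DP. For every $\mu$ and every $\mathcal S$ of size at most $M$ that supports $t$, its output on $x\sim\mu^n$ is within total variation distance $\gamma$ of $\mathcal A(\mu^t)$.*

*Proof.* All the distributions $p_D$ have the same support, so Step 3 is well defined.

*Privacy.* Let $D'=D-\{l\}$. The sets $T$ containing $l$ contribute exactly $e^{-\eta}g_{D'}$ to the maximum defining $g_D$. For $l\notin T$, we have $p^-_{D-T}\le e^\eta p^-_{D'-T}$. Hence $e^{-\eta}g_{D'}\le g_D\le e^\eta g_{D'}$. After normalization the algorithm is $2\eta$-node-DP.

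*Accuracy.* By definition,
$$\min_Te^{\eta|T|}p_{D-T}\le g_D\le\max_Te^{-\eta|T|}p_{D-T}.\tag{8}$$
So $\|g_D-p_D\|_1\le\sum_{T\ne\emptyset}\mathrm{err}_T$, where
$$\mathrm{err}_T=\big\|(p_{D-T}-e^{\eta|T|}p_D)_+\big\|_1+\big\|(p_D-e^{\eta|T|}p_{D-T})_+\big\|_1 .$$

Apply Theorem 1 to each function $f=\Pr[\mathcal A(\cdot)=z]$, with $\alpha=2\varepsilon_0$, $q=q(\mathcal S)$, $q'=q(\mathcal S-T)$ and $y=\lambda|T|$. Lemma 2 gives the condition on $q$. By Lemma 1 we may take $\tau=\eta|T|$, because
$$48\varepsilon_0(53\Lambda+\lambda)\ln M\le4000\,\varepsilon_0\lambda\ln M=\eta .$$
Summing over $z$ gives $\mathbb E\,\mathrm{err}_T\le2e^{-\lambda|T|}$. Thus
$$\mathbb E\|g_D-p_D\|_1\le2\big((1+e^{-\lambda})^M-1\big)\le\gamma/7 .$$
The total variation distance between $g_D/\|g_D\|_1$ and $p_D$ is at most $\|g_D-p_D\|_1$.

Finally, $|q_a|\ge8u_a$ gives $\Pr[|W_a|<2u_a]\le4^{u_a}e^{-4u_a}\le e^{-\lambda}$. So with probability at least $1-\gamma/16$ no slot is blank. In that case Algorithm 1 gives $\mathcal A$ an input with law exactly $\mu^t$. $\square$

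### 5.2 Adapting to the pattern

The best profile depends on the pattern, so it must also be chosen privately. We use the $\ell_\infty$ mechanism of [HT10, SU16].

---
**Algorithm 3** Node-private learner $\mathcal B$

**Input:** a data set $D=(\mathcal S,x)$

1. Draw $Y\in\mathbb R^\Lambda$ with density proportional to $e^{-\varepsilon\|Y\|_\infty/2}$. For $0\le a<\Lambda$, set $\hat n_a=n_{2^a}(\mathcal S)+2^a(Y_a-4\lambda/\varepsilon)$.
2. Consider the finitely many profiles that satisfy Definition 2 with $\hat n_a$ in place of $n_{h_a}(\mathcal S)$, including the empty one. Among them, pick $\hat t$ minimizing $R(\hat t;\varepsilon_0)$.
3. Pick an $\varepsilon_0$-DP algorithm $\mathcal A$ for $\hat t$ with risk at most $R(\hat t;\varepsilon_0)+\gamma/2$.
4. **return** the output of Algorithm 2 for $\mathcal A$.
---

**Theorem 3** (Main theorem). *For every task, $\mathcal B$ is $\varepsilon$-node-DP. Let $\mathcal S$ be any pattern of size at most $M$, and let $t$ be any profile with*
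$$\sum_{j:t_j\le h}t_j\le\frac{n_h(\mathcal S)}{25}+h\qquad\text{for all }h\ge1.\tag{9}$$
*Then $\mathrm{Risk}(\mathcal B,\mathcal S)\le1.01\,R(t;\varepsilon/L)+2\gamma$.*

*Proof.* By Claim 1, the vector $(n_{2^a}/2^a)_a$ has $\ell_\infty$-sensitivity one, so Step 1 is $(\varepsilon/2)$-node-DP. Privacy follows from Theorem 2 and composition.

The variable $\varepsilon\|Y\|_\infty/2$ has the $\mathrm{Gamma}(\Lambda,1)$ law. It exceeds $2\lambda$ with probability at most $2^\Lambda e^{-\lambda}\le\gamma/4$. Outside this event,
$$n_{h_a}(\mathcal S)-8\lambda h_a/\varepsilon\le\hat n_a\le n_{h_a}(\mathcal S)\qquad\text{for all }a .$$
Then $\mathcal S$ supports $\hat t$. By Theorem 2, the expected loss given $Y$ is at most $R(\hat t;\varepsilon_0)+3\gamma/2$.

It remains to compare $\hat t$ with $t$. From each class of $t$, delete $\lceil2+16\lambda/(25\varepsilon)\rceil$ slots, or all of them if there are fewer. Then delete every class whose total size is below $\lambda$. A surviving class $a$ has lost total size at least $h_a+8\lambda h_a/(25\varepsilon)$. By (9), the resulting profile $t^-$ is a candidate in Step 2.

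At most $3\Lambda\lambda/\varepsilon$ slots were deleted. An algorithm for $t$ can be run on $t^-$ by leaving them blank. By group privacy,
$$R(\hat t;\varepsilon_0)\le R(t^-;\varepsilon_0)\le e^{3\Lambda\lambda/L}R(t;\varepsilon_0)\le1.01\,R(t;\varepsilon_0).\qquad\square$$

### 5.3 Comparing the risks

**Corollary 1.** *Let $\mathcal S$ have size at most $M$ and greedy block sizes $s$.*

1. *If $n_h(\mathcal S)\ge25\,n_h(\mathcal S')$ for all $h\ge1$, then $\mathrm{Risk}(\mathcal B,\mathcal S)\le1.01\,R(\mathcal S';\varepsilon/L)+2\gamma$.*
2. *Every $\varepsilon$-node-DP algorithm has risk at least $R(s;2\varepsilon)$ on $\mathcal S$, whereas*
$$\mathrm{Risk}(\mathcal B,\mathcal S)\le1.01\,R\big((s_{25},s_{50},s_{75},\dots);\varepsilon/L\big)+2\gamma .$$

*Proof.* By Claim 1, the greedy sizes $s'$ of $\mathcal S'$ satisfy (9), and $R(s';\cdot)\le R(\mathcal S';\cdot)$. This proves the first part. The lower bound in the second part also follows from Claim 1.

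For the upper bound, consider the terms $s_{25j}\le h$. The first is at most $h$. Each later one is at most the average of $s_{25j-24},\dots,s_{25j}$, all of which are at most $h$. So (9) follows from Claim 1. $\square$

A nearly logarithmic loss cannot be avoided. The set system below is familiar from lower bounds for universal set cover [GGL+08].

**Claim 4.** *For $\varepsilon=1/200$ and $\gamma=0.01$, neither Theorem 3 nor Corollary 1(1) can hold with $L=o(\log M/\log\log M)$.*

*Proof.* Let $b$ be large. Take $25b^2$ points and one user for every $b$-subset, so that $\log M=\Theta(b\log b)$. The task is to distinguish $\mathrm{Ber}(0)$ from $\mathrm{Ber}(1/b)$.

Let $t$ consist of $b$ disjoint users of size $b$. Uniform weights give $n_h(\mathcal S)\ge25b\min(h,b)=25\,n_h(t)$, so both statements apply to $t$. Counting the users who hold a one, with Laplace noise, shows that $R(t;20/b)\le0.01$.

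Under $\mathrm{Ber}(1/b)$, the ones in $\mathcal S$ can be covered by at most $26$ users in expectation. So the two output laws of an $\varepsilon$-node-DP algorithm are within total variation distance $52\varepsilon$, and its risk is at least $0.37$. This forces $\varepsilon/L<20/b$. $\square$

## 6 Extension to approximate privacy

The proof of the following theorem is in Appendix A.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1)$, and let $\mathcal A$ be $(\varepsilon_0,\delta_0)$-DP for a profile $t$, where*
$$\ln(1/\delta_0)\ge C\varepsilon^{-1}\ln^3M\cdot\ln\frac2{\gamma\delta}.$$
*Then there is an $(\varepsilon,\delta)$-node-DP algorithm with the accuracy guarantee of Theorem 2.*

As an application, consider losses that are convex and $1$-Lipschitz on $\mathbb R^d$, minimized over a convex set of diameter one. Below, $\tilde O$ and $\tilde\Omega$ hide powers of $\log(Md/\delta)$.

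**Corollary 2.** *Let $h$ be a power of two and $\tilde\Omega(h/\varepsilon^2)\le N\le M$. There is an $(\varepsilon,\delta)$-node-DP algorithm whose expected excess population risk is*
$$\tilde O\Big(\frac1{\sqrt N}+\frac{\sqrt{dh}}{\varepsilon^2N}\Big)$$
*on i.i.d. data, for every pattern of size at most $M$ with $n_h(\mathcal S)\ge N$.*

*Proof.* Suppose $k\gtrsim\log(kdh/\delta_0)/\varepsilon_0$ disjoint users hold $h$ samples each. Then [AL23] gives an $(\varepsilon_0,\delta_0)$-DP algorithm with excess risk
$$O\Big(\frac1{\sqrt{kh}}+\frac{\sqrt d\,\log(kdh/\delta_0)}{\varepsilon_0k\sqrt h}\Big).$$
Round its output to a $1/M$-net, and apply Theorem 4 with $k=\lfloor N/(25h)\rfloor$ and $\gamma=1/M$. $\square$

If every user owns at most $h$ points, then $n_h(\mathcal S)=n$. This is the case compared in Section 1.2.

## 7 Conclusion

For i.i.d. data and pure privacy, hiding an arbitrary ownership pattern costs at most a constant factor in data and a factor $O(\log M\log(M/\gamma))$ in the privacy parameter. This holds for every task with bounded loss, up to the error terms of Theorem 3. It settles the accuracy part of the question of [GMM+25] in this setting, up to those factors.

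The efficiency part remains open, since our filter ranges over sets of users and needs the output probabilities of $\mathcal A$. It is also open whether one logarithm suffices, and whether $\delta_0$ in Theorem 4 can be polynomial in $\gamma\delta/M$.

## A Missing proofs of Section 6

We first replace output probabilities by stable functions. This is used only in the analysis. A repair of this kind appears in [GKK+23], and the contraction argument is that of [CT80].

**Lemma 4.** *Let $\mathcal A$ be $(\varepsilon_0,\delta_0)$-DP with $k$ slots, and write $P^z=\Pr[\mathcal A(\cdot)=z]$. For any product law on the slots, there are $2\varepsilon_0$-stable functions $f^z$ with $\sum_z\mathbb E|P^z-f^z|\le4k\delta_0$.*

*Proof.* Let $g\ge0$ be a bounded function of one slot. Let $c\ge0$ be the smallest solution of
$$\mathbb E(c-g)_+=\mathbb E(g-e^{2\varepsilon_0}c)_+ ,$$
and let $\Pi g$ be $g$ clipped to $[c,e^{2\varepsilon_0}c]$. The map $\Pi$ preserves means and is positively homogeneous. It is monotone, because $c$ is monotone in $g$. Hence
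$$\mathbb E(\Pi g-\Pi g')_+\le\mathbb E\big[\Pi\max(g,g')-\Pi g'\big]=\mathbb E(g-g')_+.\tag{10}$$

Let $V(g)=\mathbb E(g(b)-e^{\varepsilon_0}g(b'))_+$ for independent $b,b'$, and let $\theta$ be a median of $g$. Both $\mathbb E(g-e^{\varepsilon_0}\theta)_+$ and $\mathbb E(e^{-\varepsilon_0}\theta-g)_+$ are at most $2V(g)$. Use the first bound if $c\ge e^{-\varepsilon_0}\theta$ and the second otherwise. This gives $\mathbb E|\Pi g-g|\le4V(g)$.

For a function of all slots, let $V_j$ be $V$ in slot $j$, averaged over the other slots. Privacy gives $\sum_zV_j(P^z)\le\delta_0$. Apply $\Pi$ to $P^z$ in slots $1,\dots,k$ in turn. By monotonicity and homogeneity, each step preserves stability in the earlier slots. By (10), it does not increase $V_j$ for the later slots. Summing the costs proves the lemma. $\square$

*Proof of Theorem 4.* We truncate the filter at depth $K=\lceil\eta^{-1}\ln(55/(\gamma\delta))\rceil$.

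**The algorithm.** For $0\le r\le K$, define
$$g^{(r)}_D=e^{\eta r}\max_{|T|\le r}\ \min_{|T'|\le K-r}e^{\eta|T'|}p_{D-T-T'},$$
where $T'$ ranges over sets of users of $D-T$. Call $(r,r')$ *admissible* for $D$ if $0\le r\le r'\le K$ and $\|g_D^{(r')}\|_1\le2e^{2\eta K}$. Set
$$G_D=\max_{(r,r')\text{ admissible}}e^{-3\eta(r+K-r')}g_D^{(r)},$$
with $G_D=0$ if no pair is admissible. Add mass $\gamma/8$ at a fixed output, normalize, and sample.

**Privacy.** The functions $g_D^{(r)}$ are nondecreasing in $r$. We claim that $g_D^{(r)}\le g_{D'}^{(r+1)}$ for neighbors $D,D'$ and $r<K$. If $D=D'-\{l\}$, add $l$ to $T$. If $D'=D-\{l\}$, drop $l$ from $T$ when $l\in T$, and otherwise restrict the minimum to sets $T'$ containing $l$.

So if $(r,r')$ is admissible for $D$ and $r'-r\ge2$, then $(r+1,r'-1)$ is admissible for $D'$. The terms with $r'-r\le1$ are all bounded by $e^{-3\eta(K-1)}g_D^{(r^*)}$, where $r^*$ is the largest admissible $r'$. Hence, for every event $E$,
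$$G_D(E)\le e^{6\eta}G_{D'}(E)+\xi,\qquad\xi=2e^{3\eta-\eta K}.$$
This remains true after adding the fixed mass, and the total masses are then at least $\gamma/8$. Normalizing gives $(12\eta,\ 8(1+e^{6\eta})\xi/\gamma)$-DP. These parameters are at most $(\varepsilon,\delta)$.

**Accuracy.** Let $\mathrm{Err}=\sum_{1\le|T|\le K}\mathrm{err}_T$ and $p^+=\max_{|T|\le K}e^{-\eta|T|}p_{D-T}$. We have $g_D^{(r)}\le e^{2\eta r}p^+$ and $\|p^+\|_1\le1+\mathrm{Err}$.

If $\mathrm{Err}\le1$, then $(0,K)$ is admissible and $g_D^{(0)}\le G_D\le p^+$. As in (8), this gives $\|G_D-p_D\|_1\le\mathrm{Err}$. So in all cases the output is within total variation distance $\mathrm{Err}+\gamma/8$ of $p_D$. Blank slots cost a further $\gamma/16$, as before. It therefore suffices to show that $\mathbb E\,\mathrm{Err}\le3\gamma/4$.

We may assume $k\ge1$, and $k\le M$ because $\mathcal S$ supports $t$. Apply Lemma 4 to the law in which each slot is independently blank with probability $1/(k+1)$, and otherwise holds i.i.d. values from $\mu$.

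Under this law, any given set of $J$ slots is exactly the blank set with probability at least $k^{-J}/e$. So for pools $W$ that leave $J$ slots blank,
$$e(W):=\sum_z\mathbb E_x|P^z_W-f^z_W|\le11\delta_0M^{J+1}.$$
The same comparison with no blank slots gives $\sum_z\overline{f^z}\le2$. By stability, we then also have $e(W)\le1+2e^{2\varepsilon_0J}\le3e^{J/4}$. Take the geometric mean of the two bounds, with weight $\kappa=1/(4\ln M)$ on the first. This gives $e(W)\le8\delta_0^\kappa e^{J/2}$.

Now draw $W$ from $q(\mathcal S-T)$, where $|T|\le K$. By Lemma 1 and Step 5 of Section 4.3, the depleted classes have at most $52\Lambda K\ln M$ slots. Claim 3 applies to the other classes. Therefore
$$\mathbb E_We(W)\le\zeta:=8\delta_0^\kappa\,2^\Lambda e^{26\Lambda K\ln M}.$$

Apply Theorem 1 to the functions $f^z$, with the same parameters as in Theorem 2. This yields
$$\mathbb E\,\mathrm{err}_T\le4e^{-\lambda|T|}+4e^{\eta K}\zeta .$$
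There are at most $(2M)^K$ sets $T$, so
$$\mathbb E\,\mathrm{Err}\le2\gamma/7+e^{O(K\ln^2M)}\delta_0^\kappa .$$
For $C$ large enough, the last term is at most $\gamma/4$. $\square$
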